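\documentclass{llncs}
\usepackage{amsmath,amssymb}

\def\Z{\mathbf{Z}}
\def\R{\mathbf{R}}
\def\N{\mathbf{N}}
\def\E{\mathbf{E}}
\def\one{\mathbf{1}}
\def\e{{\rm e}}
\def\ii{{\rm i}}
\def\cC{\mathcal{C}}
\def\cP{\mathcal{P}}
\def\cK{\mathcal{K}}
\def\cM{\mathcal{M}}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}
\pagestyle{plain}
\mainmatter
\title{The discrete Farkas lemma with sums of squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Lasserre's discrete Farkas lemma certifies that $Ax=b$ has a solution in $\N^n$ by an identity $z^b-1=\sum_jQ_j(z)(z^{A_j}-1)$ in which the $Q_j$ have nonnegative coefficients. We ask what the identity certifies when the $Q_j$ only have nonnegative values on the positive orthant, or are weighted sums of squares. For a knapsack equation, the Frobenius number drops to at most $a_n+(3/2+o(1))a_1$, and $3/2$ is optimal. For $m$ equations with $m\times m$ minors bounded by $\Delta$, the worst diagonal Frobenius number drops from order $\Delta$ to order exactly $\log\Delta/\log^{(m)}\Delta$, where $\log^{(m)}$ is the $m$-fold iterated logarithm. When $m$ is unrestricted, its order is $\log\Delta$.
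\end{abstract}

\section{Introduction}

Let $A\in\N^{m\times n}$ have columns $A_1,\ldots,A_n$, and let $b\in\N^m$. By the discrete Farkas lemma of Lasserre \cite{lasserre}, the system $Ax=b$ is solvable in $\N^n$ if and only if
\begin{equation}\label{cert}
z^b-1\,=\,\sum_{j=1}^nQ_j(z)\,(z^{A_j}-1)
\end{equation}
for some $Q_j\in\R[z_1,\ldots,z_m]$ with nonnegative \emph{coefficients}. The classical Farkas condition is recovered in \cite{lasserre} by substituting $z=\e^\lambda$. That step uses much less, namely that the $Q_j$ have nonnegative \emph{values} on the positive orthant. How much of the integrality of $x$ does (\ref{cert}) still express under this weaker requirement?

The question has a computational form. Write $Q_j(y_1^2,\ldots,y_m^2)$ as a quadratic form in the monomials $y^u$, with a positive semidefinite Gram matrix. Diagonal Gram matrices give the linear program of \cite{lasserre}, and arbitrary ones give a semidefinite relaxation of it. This relaxation is not exact. The equation $3x_1+5x_2=7$ has no solution in $\N^2$, and yet
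\[
2(z^7-1)=(1+z-z^2+z^3+z^4)(z^3-1)+(1-z+z^2)(z^5-1),
\]
with both multipliers positive on $[0,\infty)$.

\medskip
{\bf Contribution.}
We determine how deep in the cone of $A$ a lattice point must lie for the relaxed certificate to be guaranteed to exist.

For one equation with $2\le a_1\le\cdots\le a_n$ and $\gcd(a_1,\ldots,a_n)=1$, Schur's bound \cite{brauer} gives an integral solution as soon as $b\ge(a_1-1)(a_n-1)$, and this is sharp for $n=2$. We show that a relaxed certificate exists as soon as
\[
b\,>\,a_n+\tfrac32\,a_1+C\,a_1/\log a_1,
\]
and that this is sharp up to the value of the constant $C$ (Theorem \ref{th1}).

For several equations, the counterpart of the Frobenius number is the \emph{diagonal Frobenius number} of Aliev and Henk \cite{aliev}. It is the threshold $t$ beyond which every $b\in A\Z^n$ that has a real solution $x\ge(t,\ldots,t)$ has a solution in $\N^n$. Let $\Delta$ bound the $m\times m$ minors of $A$. After the work in \cite{aliev,aggarwal,bach}, Gribanov, Malyshev and Pardalos \cite{gribanov} bounded this number by $\Delta+O(\log m)$, and $A=(\Delta-1,\Delta)$ shows that the order $\Delta$ is attained. For the relaxed certificate we prove that the worst threshold has order
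\[
1,\qquad\frac{\log\Delta}{\log\log\Delta},\qquad\frac{\log\Delta}{\log\log\log\Delta},\qquad\ldots
\]
for $m=1,2,3,\ldots$ respectively. It never exceeds $3\log_2\Delta+35$, and it has order $\log\Delta$ when $m$ is free (Theorem \ref{th2}). The upper bounds hold with sums of squares, and the lower bounds hold against all pointwise nonnegative multipliers.

We know of no earlier study of this relaxation. The closest work is that of Lasserre and Zeron \cite{lz}, who relax the same linear program in another way, by keeping only some of its moment equations. Local--global principles that compare nonnegative coefficients with positive values are known for homogeneous linear equations \cite{emt,dong}, and for inequalities up to an auxiliary factor \cite{fritz}. They do not apply to (\ref{cert}), whose left-hand side is prescribed.

\medskip
{\bf Methodology.}
The sign conditions concern positive $z$, whereas the arithmetic content of (\ref{cert}) concerns roots of unity. So we need to know how large a polynomial can be at a root of unity when it is controlled on the positive axis. The answer contains a logarithm that is familiar from approximation with the weight $\e^{-|t|}$; see Freud, Giroux and Rahman \cite{fgr} and Bizeul and Klartag \cite{bk}. In several variables we start from a certificate with signs, shrink it by averaging, and absorb what remains into a certificate with nonnegative coefficients. The iterated logarithm comes from a descent along a flag of rational subspaces, which costs one exponential per dimension.

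\section{Notation and preliminary results}

Throughout, $A$ has rank $m$ and no zero column, $\Lambda:=A\Z^n$, and $\Delta(A)$ is the largest absolute value of an $m\times m$ minor of $A$. A prime denotes transposition, $\one$ is the all-ones vector, and $e_i$ is the $i$-th unit vector. Integer parts $\lfloor x\rfloor$ and fractional parts $\{x\}$ are taken entrywise. The letters $C,c$ denote positive constants that may change from line to line. They are absolute unless we say otherwise.

We use three cones $\cC\subset\Sigma\subset\cP$ of real Laurent polynomials in $z_1,\ldots,z_m$:
\begin{itemize}
\item $\cC$ consists of those with nonnegative coefficients;
\item $\Sigma$ consists of the finite sums of terms $z^vf(z)^2$, with $v\in\Z^m$ and $f$ a real Laurent polynomial;
\item $\cP$ consists of those that are nonnegative on $(0,\infty)^m$.
\end{itemize}
Each is closed under sums, products and monomial substitutions. In one variable $\Sigma=\cP$, because a polynomial nonnegative on $[0,\infty)$ equals $\sigma_0+z\sigma_1$ with $\sigma_0,\sigma_1$ sums of squares \cite[Part VI]{polya}.

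For $\cK\in\{\Sigma,\cP\}$, let $S_\cK(A)$ be the set of $b\in\Z^m$ for which (\ref{cert}) holds with all $Q_j\in\cK$. It is a semigroup containing $A\N^n$, since $z^{u+v}-1=z^u(z^v-1)+(z^u-1)$. We say that $b$ has \emph{depth at least} $t$ if $Ax=b$ for some real $x\ge t\one$, and we put
\[
g_\cK(A):=\inf\{t\ge0\mid\mbox{every $b\in\Lambda$ of depth at least $t$ lies in $S_\cK(A)$}\}.
\]
Thus $g_\cP(A)\le g_\Sigma(A)$. With $A\N^n$ in place of $S_\cK(A)$, this is the diagonal Frobenius number.

\subsection{Preliminary results}

When $A$ is nonnegative, negative exponents and high degrees are of no use.

\begin{proposition}\label{support}
Let $A\in\N^{m\times n}$, and let (\ref{cert}) hold with all $Q_j\in\cP$. Then $b\in\Lambda$, the vector $(Q_j(\one))_j$ is a nonnegative solution of $Ax=b$, and every exponent $u$ of $Q_j$ satisfies $0\le u\le b-A_j$.
\end{proposition}
\begin{proof}
Map (\ref{cert}) to the group algebra of $\Z^m/\Lambda$ for the first claim, and differentiate it at $\one$ for the second. Next, let $\lambda>0$ have rationally independent entries. For $t\ne0$ all the numbers $\e^{tA_j'\lambda}-1$ have the same sign, so
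\[
0\le Q_j(\e^{t\lambda})\le(\e^{tb'\lambda}-1)/(\e^{tA_j'\lambda}-1).
\]
Letting $t\to\pm\infty$ gives $0\le u'\lambda\le(b-A_j)'\lambda$. Now let $\lambda\to e_i$. \qed
\end{proof}

Let $X$ be a random variable with density $2/(\pi(1+s^2))$ on $(0,\infty)$, and put $\psi(y):=\E\arsinh(yX)$ for $y\ge0$. The function $\psi$ is increasing and concave, and $\psi(0)=0$. Splitting the integral at $s=1/y$ gives
\begin{equation}\label{psi}
\psi(y)=\frac2\pi\,y\log\frac1y+O(y),\qquad0<y\le1.
\end{equation}
For an even or reflection-symmetric modulus $|F|$ on $\R$, the quantity $\E\log|F(yX)|$ is the Poisson integral of $\log|F|$ at $\ii y$. Part (b) of the next lemma uses the classical Bernstein--Szeg\H{o} factorization.

\begin{lemma}\label{growth}
Let $\theta\in\R$.

{\rm(a)} Let $P$ be a complex Laurent polynomial in one variable, let $\rho\ge0$, and let $w$ be nondecreasing. If $|P(\e^t)|\le\e^{w(|t|)}$ for all real $|t|\ge\rho$, then
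\[
|P(\e^{\ii\theta})|\le2\exp\E\,w\big(\rho+2\arsinh(yX)\big),\qquad
y:=\sqrt{\sin^2\tfrac\theta2+\sinh^2\tfrac\rho2}.
\]
In particular, if $w(t)=\kappa t$ with $\kappa\ge0$, and $0<|\theta|\le1/2$, then
\begin{equation}\label{growth1}
|P(\e^{\ii\theta})|\le2\exp\big(C\kappa\,(|\theta|+\rho)\log(1/|\theta|)\big).
\end{equation}

{\rm(b)} For each $d\in\N$ there is a real Laurent polynomial $T$ with $|T(\e^t)|\le\e^{d|t|}$ for all real $t$, and
$T(\e^{\ii\theta})=T(\e^{-\ii\theta})\ge\frac14\exp\big(2d\,\psi(|\sin\frac\theta2|)\big)$.
\end{lemma}
\begin{proof}
(a) By separating real and imaginary parts, it suffices to treat a real $P$, without the factor $2$. We have $P(\e^t)P(\e^{-t})=F(\sigma)$, where $F$ is an even polynomial and $\sigma^2=\sinh^2(t/2)-\sinh^2(\rho/2)$. A real $\sigma$ corresponds to a real $t$ with $\rho\le|t|\le\rho+2\arsinh|\sigma|$, and $t=\ii\theta$ corresponds to $\sigma=\ii y$. The claim follows from Poisson's inequality $\log|F(\ii y)|\le\E\log|F(yX)|$.

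For (\ref{growth1}) we must bound $\rho+2\psi(y)$. If $\rho\le1$, then $y\le|\theta|+\rho$, and concavity gives $\psi(y)\le(|\theta|+\rho)\psi(|\theta|)/|\theta|$; now use (\ref{psi}). If $\rho>1$, then $\psi(y)\le\psi(\e^\rho)\le\psi(1)+\rho$.

(b) Put $y:=|\sin(\theta/2)|$. If $\e^{2d\psi(y)}\le4$, take $T=1$. Otherwise, view $\cosh(2dt)$ as an even polynomial in $\sigma=\sinh(t/2)$, which is positive on $\R$. Factor it as $H(\sigma)H(-\sigma)$, where $H(0)=1$ and the zeros of $H$ lie in the lower half-plane. Then $H(-\bar\sigma)=\overline{H(\sigma)}$. Hence $T(\e^t):=(H(\sigma)+H(-\sigma))/2$ defines a real Laurent polynomial, invariant under $t\mapsto-t$, with $|T(\e^t)|\le\sqrt{\cosh2dt}\le\e^{d|t|}$.

The number $h:=H(\ii y)$ is positive, and Poisson's formula gives $h\ge2^{-1/2}\e^{2d\psi(y)}$. In particular $h^2\ge8$. Since $|hH(-\ii y)|=|\cos2d\theta|\le1$, we get $T(\e^{\ii\theta})\ge(h-1/h)/2\ge7h/16\ge\e^{2d\psi(y)}/4$. \qed
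\end{proof}

We write $[p]:=1+z+\cdots+z^{p-1}$. The next lemma interpolates at roots of unity with polynomials that are very small on the positive axis.

\begin{lemma}\label{interp}
Let $p\ge2$ and $d\ge0$ be integers. For $1\le k<p$ put $\omega_k:=\e^{2\pi\ii k/p}$ and $\epsilon_k:=4\exp(-2d\psi(\sin(\pi k/p)))$. There are complex polynomials $E_k$ of degree at most $D:=2d+p-1$ such that $E_{p-k}=\overline{E_k}$,
\[
E_k(\omega_l)=\delta_{kl},\qquad|E_k(z)|\le\epsilon_k\max(1,z)^D\quad(z\ge0).
\]
Moreover, there are absolute constants $C_0,C_1\ge1$ such that
\begin{eqnarray}
\epsilon_k&\le&4\,(C_0/p)^{4dl/p}\qquad\mbox{if $l\in\{1,2,3\}$ and $l\le k\le p-l$},\label{eps1}\\
\textstyle\sum_k\epsilon_k&\le&(C_1/p)^{4d/p}\qquad\quad\mbox{if $d\ge p/4$}.\label{eps2}
\end{eqnarray}
\end{lemma}
\begin{proof}
Let $T_k=T_{p-k}$ be given by Lemma \ref{growth}(b) for $\theta=2\pi k/p$, and take
\[
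E_k(z):=\frac{z^dT_k(z)}{\omega_k^dT_k(\omega_k)}\cdot\frac1p\sum_{l=0}^{p-1}(z/\omega_k)^l.
\]
Since $|z^dT_k(z)|\le\max(1,z)^{2d}$ for $z>0$, this is a polynomial with the stated properties. The bound (\ref{eps1}) follows from (\ref{psi}) and the monotonicity of $\psi$. With $\gamma:=4d/p\ge1$, it gives
$\sum_k\epsilon_k\le8(C_0/p)^\gamma+4p(C_0/p)^{2\gamma}\le(12C_0^2/p)^\gamma$. \qed
\end{proof}

\section{Main results}

We treat nonnegative matrices first, and then remove the sign condition.

\subsection{The case $A\in\N^{m\times n}$}

For a single row $a=(a_1,\ldots,a_n)$ of positive integers with greatest common divisor $1$, let $F_\Sigma(a)$ be the largest integer outside $S_\Sigma(a)=S_\cP(a)$.

\begin{theorem}\label{th1}
There is an absolute constant $C$ such that the following hold.

{\rm(i)} If $2\le a_1\le\cdots\le a_n$, then
\[
F_\Sigma(a)\,\le\,a_n+\frac32\,a_1+C\,\frac{a_1}{\log a_1}.
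\]

{\rm(ii)} If $p$ is large enough, $q>p$ and $q\equiv1\pmod p$, then
\[
F_\Sigma(p,q)\,\ge\,q+\frac32\,p-C\,\frac p{\log p}.
\]
\end{theorem}

Let $g_\cK(m,\Delta)$ be the supremum of $g_\cK(A)$ over all $n$ and all $A\in\N^{m\times n}$ with $\Delta(A)\le\Delta$. Let $\log^{(1)}:=\log$ and $\log^{(i+1)}:=\log\circ\log^{(i)}$.

\begin{theorem}\label{th2}
{\rm(i)} For each $m\ge1$ there are $c_m,C_m>0$ such that, for all large $\Delta$,
\[
c_m\,\frac{\log\Delta}{\log^{(m)}\Delta}\,\le\,g_\cP(m,\Delta)\,\le\,g_\Sigma(m,\Delta)\,\le\,C_m\,\frac{\log\Delta}{\log^{(m)}\Delta}.
\]

{\rm(ii)} For all $m$ and $\Delta\ge1$ we have $g_\Sigma(m,\Delta)\le3\log_2\Delta+35$. Conversely, for all large $\Delta$ there is a matrix $A$ with entries in $\{0,1,2\}$ such that $\Delta(A)\le\Delta$ and $g_\cP(A)\ge c\log\Delta$.
\end{theorem}

The proofs are given in \S\ref{proofs}.

\subsection{Discussion}

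(a) Membership in $S_\Sigma(A)$ is a semidefinite program whose size is known in advance. Indeed, each term $z^vf^2$ of $Q_j$ lies between $0$ and $Q_j$ on the orthant. Hence its exponents lie in the Newton polytope of $Q_j$, and so in the box of Proposition \ref{support}. It follows that
\[
Q_j(y_1^2,\ldots,y_m^2)=\sum_{0\le u,v\le b-A_j}X^{(j)}_{uv}\,y^{u+v},\qquad X^{(j)}\succeq0.
\]
Conversely, averaging such a formula over the sign changes of $y$ shows that $Q_j\in\Sigma$. This is the relaxation described in the Introduction.

(b) The upper bounds limit a natural class of infeasibility certificates. When $Ax=b$ has no solution in $\N^n$, the dual of the linear program of \cite{lasserre} provides a function $\chi$ with $\chi(b)<\chi(0)$ and $\chi(u+A_j)\ge\chi(u)$ for $0\le u\le b-A_j$; see \cite{lz}. Suppose that these last inequalities are explained by positive measures on the orthant, that is,
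\[
\chi(u+A_j)-\chi(u)=\int z^u\,d\mu_j(z).
\]
This is the case for a classical Farkas certificate $\chi(u)=\lambda'u$, with point masses at $\one$. If $b\in S_\cP(A)$, applying $z^u\mapsto\chi(u)$ to (\ref{cert}) gives $\chi(b)-\chi(0)=\sum_j\int Q_j\,d\mu_j\ge0$. So no certificate of this kind rejects a lattice point of depth $3\log_2\Delta+35$, although there are infeasible lattice points at depth of order $\Delta$.

(c) By Proposition \ref{support}, the relaxation is at least as strong as the two usual tests, solvability in $\R^n_+$ and solvability in $\Z^n$. By the lower bounds, for every $m\ge2$ it rejects points that pass both tests at arbitrarily large depth. For $m=1$ this does not happen. We do not know whether $S_\Sigma(A)=S_\cP(A)$ when $m\ge2$.

\subsection{The general case}

When $A$ has negative entries we keep (\ref{cert}) as it is, with Laurent multipliers. No extra variable is needed, and $\{x\ge0\mid Ax=b\}$ may be unbounded.

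\begin{theorem}\label{th3}
Let $A\in\Z^{m\times n}$ and $\Delta\ge\Delta(A)$. Then $g_\Sigma(A)\le3\log_2\Delta+35$. If $\Delta$ is large in terms of $m$, then also $g_\Sigma(A)\le C_m\log\Delta/\log^{(m)}\Delta$.
\end{theorem}

This contains the upper bounds of Theorem \ref{th2}, and we prove them in this form.

\section{Proofs}\label{proofs}

\subsection{Proof of Theorem \ref{th1}}

(i) Let $p:=a_1$, and use the notation of Lemma \ref{interp}. Choose $d$ so that $\epsilon:=\sum_k\epsilon_k\le1/(4p)$. By (\ref{eps2}) this is possible with $2d\le p/2+Cp/\log p$. (For bounded $p$, use that $\epsilon\to0$ as $d\to\infty$.) It suffices to show that every $b\ge a_n+D$ lies in $S_\cP(a)$.

For each $k$ choose $j(k)=j(p-k)\ge2$ with $\omega_k^{a_{j(k)}}\ne1$. For $j\ge2$ put
\[
\eta_j:=\sum_{j(k)=j}\epsilon_k,\qquad Q_j^0:=\frac{\eta_j}{4\epsilon}\,(1+z^{b-a_j}),\qquad
R:=z^b-1-\sum_{j\ge2}Q_j^0\,(z^{a_j}-1).
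\]
We have $|R(\omega_k)|\le3$, and $|\omega_k^{a_{j(k)}}-1|\ge4/p$. The real polynomials
\[
Q_j:=Q_j^0+\sum_{j(k)=j}\frac{R(\omega_k)}{\omega_k^{a_j}-1}\,E_k
\]
therefore satisfy $|Q_j-Q_j^0|\le p\,\eta_j\max(1,z)^D\le Q_j^0$ for $z\ge0$. Thus $0\le Q_j\le2Q_j^0$ there. Since $(1+z^{b-a_j})[a_j]\le2[b]$, it follows that $\sum_{j\ge2}Q_j[a_j]\le[b]$ for $z\ge0$.

By construction, $[b]-\sum_{j\ge2}Q_j[a_j]$ vanishes at every $\omega_k$. So it equals $Q_1[p]$ for a polynomial $Q_1$, which is nonnegative for $z\ge0$. Multiplying by $z-1$ gives (\ref{cert}).

(ii) Let $d$ be an integer with $p/6\le d\le p/4$, let $D:=2d+p-1$, and suppose that $b:=q+D$ lies in $S_\cP(p,q)$. Let $Q$ be the multiplier of $z^q-1$. It is a polynomial by Proposition \ref{support}, and for $z\ge0$,
\[
0\le Q\le[b]/[q]\le(b/q)\max(1,z)^D\le3\max(1,z)^D.
\]
Evaluating (\ref{cert}) at $\omega_k$ gives $Q(\omega_k)=(\omega_k^{2d}-1)/(\omega_k-1)$. Hence $|Q(\omega_k)|\le p/2$ for all $k$, and $|Q(\omega_1)|\ge p/4$.

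We remove all the roots of unity except the two nearest to $1$. Since $4d/p\ge2/3$, (\ref{eps1}) gives $p\sum_{k=2}^{p-2}\epsilon_k\le C$. So $\widetilde Q:=Q-\sum_{k=2}^{p-2}Q(\omega_k)E_k$ is bounded by $C\max(1,z)^D$ for $z\ge0$, and
\[
R(z):=\widetilde Q(z)\,(z-\omega_1)(z-\bar\omega_1)/[p]
\]
is a polynomial. For $z=\e^t\le1$ we have $|z-\omega_1|\le|t|+2\pi/p$ and $[p]\ge p/(1+p|t|)$. These bounds, together with the same bounds at $1/z$ when $z\ge1$, give
\[
|\e^{-(d+1)t}R(\e^t)|\le Cp^{-3}(1+p|t|)^3\,\e^{(d+1)|t|},\qquad t\in\R.
\]
Apply Lemma \ref{growth}(a) with $\rho=0$ and $y=\sin(\pi/p)$. As $\E\log(1+2pyX)\le C$, it yields, with (\ref{psi}),
\[
|R(\omega_1)|\le Cp^{-3}\,\e^{2(d+1)\psi(y)}\le Cp^{-3+4d/p}.
\]
On the other hand, the derivative of $[p]$ at $\omega_1$ has modulus $p/|\omega_1-1|$, so
\[
|R(\omega_1)|=|Q(\omega_1)|\,|\omega_1-\bar\omega_1|\,|\omega_1-1|/p\,\ge\,c\,p^{-2}.
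\]
Hence $2d\ge p/2-Cp/\log p$. For large $p$, the greatest integer $d$ that violates this inequality lies in $[p/6,p/4]$, and the corresponding $b$ is not in $S_\cP(p,q)$. \qed

\subsection{Proof of Theorem \ref{th3}: the bound $3\log_2\Delta+35$}\label{uniform}

We first introduce two measures of size. Let $Z_r:=\Lambda\cap A[-r,r]^n$.
\begin{itemize}
\item We write $\|f\|_r\le K$ if $F\pm f\in\Sigma$ for some $F\in\cC$ with exponents in $Z_r$ and $F(\one)\le K$.
\item We write $\langle f\rangle_r\le K$ if $f=\sum_\delta R_\delta\,(z^{A\delta}-1)$, where $\delta$ runs over $\{0,\pm1\}^n$, $\|R_\delta\|_r\le K_\delta$ and $\sum_\delta K_\delta\le K$.
\end{itemize}
Both are subadditive and nonincreasing in $r$. The identity
\begin{equation}\label{prod}
2(FH\pm fh)=(F+f)(H\pm h)+(F-f)(H\mp h)
\end{equation}
shows that $\|fh\|_{r+s}\le\|f\|_r\|h\|_s$ and $\langle fh\rangle_{r+s}\le\|f\|_r\langle h\rangle_s$.

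The next lemma provides a crude certificate with signs. It rests on a standard argument with circuits \cite{rockafellar}.

\begin{lemma}\label{crude}
If $v\in Z_r$, then $\langle z^v-1\rangle_{r+1}\le r+\Delta$. If $v=Ak$ with $k\in\Z^n$ and $\|k\|_\infty\le r$, then $\langle z^v-1\rangle_{r+1}\le r$.
\end{lemma}
\begin{proof}
Let $v=Ay=Ak\ne0$, with $\|y\|_\infty\le r$ and $k\in\Z^n$, and put $N:=\|k\|_\infty$. The points $k_l:=\lfloor lk/N\rfloor$, $0\le l\le N$, go from $0$ to $k$ by steps in $\{0,\pm1\}^n$. Also $Ak_l=A(ly/N-\{lk/N\})\in Z_{r+1}$. Telescoping gives $\langle z^v-1\rangle_{r+1}\le N$, which proves the second claim.

For the first, choose $k$ to minimize $\sum_i\max(|k_i-y_i|-\Delta,0)$, and suppose that $|k_j-y_j|>\Delta$. The vector $k-y\in\ker A$ is a sum of circuits of $A$ whose signs conform to its own. One of them, $\xi$, has $\xi_j\ne0$. By Cramer's rule we may scale $\xi$ to be integral with $\|\xi\|_\infty\le\Delta$. Replacing $k$ by $k-\xi$ decreases the $j$-th term of the sum and increases none, a contradiction. So $N\le r+\Delta$. \qed
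\end{proof}

The following rounding lemma is an instance of Reznick's construction of sums of squares from mediated sets \cite{reznick}.

\begin{lemma}\label{round}
If $r\in\N$ and $v\in Z_r$, then $F-z^v\in\Sigma$ for some convex combination $F$ of monomials $z^{As}$ with $s\in\Z^n$ and $\|s\|_\infty\le r$.
\end{lemma}
\begin{proof}
Write $v=Ay$ with $\|y\|_\infty\le r$. Put $y_l:=\{2^ly\}$ and $\beta_l:=2y_{l-1}-y_l\in\{0,1\}^n$. All the $Ay_l$ lie in the finite set $Z_1$, and by telescoping,
\[
\sum_{l\ge1}2^{-l}z^{A\beta_l}-z^{Ay_0}=\sum_{l\ge1}2^{-l}z^{A\beta_l}\,(1-z^{Ay_{l-1}-A\beta_l})^2.
\]
Each series involves only finitely many distinct polynomials. Now multiply by $z^{A\lfloor y\rfloor}$. We have $\|\lfloor y\rfloor+\beta_l\|_\infty\le r$, because the $j$-th entry of $\beta_l$ vanishes when the $j$-th entry of $y$ is an integer. \qed
\end{proof}

We can now turn a small certificate with signs into a certificate in $\Sigma$.

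\begin{lemma}\label{absorb}
If $r\in\N$, $u\in\Lambda$ and $\langle z^u-1\rangle_r\le2$, then $u+3(r+6)A\one\in S_\Sigma(A)$.
\end{lemma}
\begin{proof}
Let $\cM$ be the set of sums $\sum_jQ_j(z^{A_j}-1)$ with $Q_j\in\Sigma$, and put $a:=(r+6)A\one$. For $x\in\Z^n$, let $x^{<j}$ be $x$ with its entries $j,\ldots,n$ set to zero. As in \cite{lasserre},
\[
z^{Ax}-1=\sum_jL_j(x)\,(z^{A_j}-1),\qquad L_j(x):=z^{Ax^{<j}}\,\frac{z^{x_jA_j}-1}{z^{A_j}-1},
\]
and $L_j(x)\in\cC$ if $x\ge0$. For $\delta\in\{0,\pm1\}^n$ put $H_j(\delta):=z^{A\delta^{<j}}(1+z^{-A_j})$, so that $H_j(\delta)\pm L_j(\delta)\in\cC$.

We claim that, for each $\delta$ and each $s\in\Z^n$ with $\|s\|_\infty\le r$, there is a representation
\begin{equation}\label{fat}
z^a-z^{-a}=\sum_jP_j\,(z^{A_j}-1)\quad\mbox{with}\quad P_j-2z^{As}H_j(\delta)\in\Sigma.
\end{equation}
To obtain it, telescope along
\[
-(r+6)\one\ \le\ s-4\cdot\one\ \le\ s+4\cdot\one+2\delta\ \le\ (r+6)\one.
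\]
The two outer steps have multipliers in $\cC$. For the middle step use the multipliers $z^{As}(L_j(4\cdot\one+2\delta)-L_j(-4\cdot\one))$. Both $L_j(4\cdot\one+2\delta)$ and $-L_j(-4\cdot\one)$ are sums of at least two monomials. The first two monomials of each add up to
\[
H_j(\delta)\,(\zeta+\zeta^{-1}),\qquad\zeta:=z^{A(4\cdot\one+\delta)^{<j}+A_j}.
\]
Since $\zeta+\zeta^{-1}-2=\zeta^{-1}(\zeta-1)^2\in\Sigma$, the claim follows.

By hypothesis $z^u-1=\sum_\delta R_\delta(z^{A\delta}-1)$ with $F_\delta\pm R_\delta\in\Sigma$. By Lemma \ref{round} we may take $F_\delta=\sum_sc_{s\delta}z^{As}$, with $s$ as above, $c_{s\delta}\ge0$ and $\sum_{s,\delta}c_{s\delta}=2$. Average (\ref{fat}) with the weights $c_{s\delta}/2$. This represents $z^a-z^{-a}$ with multipliers in $\sum_\delta F_\delta H_j(\delta)+\Sigma$. By (\ref{prod}), $F_\delta H_j(\delta)+R_\delta L_j(\delta)\in\Sigma$. Therefore
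\[
f(z):=z^a-z^{-a}+z^u-1\in\cM.
\]
The substitution $z\mapsto1/z$ maps $\cM$ to $-\cM$, and $z^a-1\in\cM$. So $\cM$ contains
\[
f(z)-z^{u+a}f(1/z)+(z^{-a}+z^{u+a})(z^a-1)\,=\,2z^{-a}\,(z^{u+3a}-1).\qquad\qed
\]
\end{proof}

Averaging reduces the size of any certificate to $2$, at a logarithmic cost in depth. Here and in \S\ref{fixed} we use the identity
\begin{equation}\label{neumann}
f=(1-V)^kf+\sum_{l=0}^{k-1}(1-V)^l\,Vf.
\end{equation}

\begin{proposition}\label{key}
Let $u=Ay\in\Lambda$ with $y\in[0,1)^n$. Suppose that $\langle z^u-1\rangle_r\le K$, where $r\ge1$ is an integer and $K\ge1$. Then $u+tA\one\in S_\Sigma(A)$ for some integer $t\le3r+3\log_2K+26$.
\end{proposition}
\begin{proof}
The set $\{x\in[0,1)^n\mid Ax\in\Lambda\}$ is a compact group under addition modulo $\Z^n$, and it contains $y$. Let $Y_1,Y_2$ be independent and Haar distributed on it, and put $G:=\E\,z^{A(Y_1-Y_2)}$.

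We have $Y_1+y=Y_3+\delta$, where $\delta\in\{0,1\}^n$ and $(Y_3,Y_2)$ has the law of $(Y_1,Y_2)$. Hence
\[
G\,(z^u-1)=\E\big[z^{A(Y_3-Y_2)}(z^{A\delta}-1)\big],\quad\mbox{and so}\quad\langle G\,(z^u-1)\rangle_1\le1.
\]
By symmetry, $G-1$ is an average of polynomials $z^{-v}(z^v-1)^2/2$, so $G-1\in\Sigma$. Also $G^2/4-(G-1)=(G/2-1)^2$. Thus $\|1-G\|_2\le1/4$.

Now (\ref{neumann}), with $V=G$ and $k=\lceil\log_4(3K/2)\rceil$, gives
\[
\langle z^u-1\rangle_{r+2k}\le4^{-k}K+4/3\le2.
\]
Apply Lemma \ref{absorb}, and note that $3(r+2k+6)\le3r+3\log_2K+26$. \qed
\end{proof}

Finally, let $b=Ax\in\Lambda$ with $x\ge(3\log_2\Delta+35)\one$, and put $u:=A\{x\}\in\Lambda$. By Lemma \ref{crude}, $\langle z^u-1\rangle_2\le2\Delta$. By Proposition \ref{key}, $u+tA\one\in S_\Sigma(A)$ for an integer $t\le3\log_2\Delta+35$. Since $\lfloor x\rfloor\ge t\one$, we conclude that $b=u+A\lfloor x\rfloor\in S_\Sigma(A)$. \qed

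\subsection{Proof of Theorem \ref{th3}: fixed $m$}\label{fixed}

Let first $m=1$. If $A$ has entries of both signs, then $A\N^n=\Lambda$. Otherwise, after a change of sign and division by the greatest common divisor, either some entry equals $1$ or Theorem \ref{th1}(i) applies. In all cases $g_\Sigma(A)\le C$.

From now on $m\ge2$, and constants may depend on $m$. Let $B$ be an $m\times m$ submatrix of $A$ with $|\det B|$ maximal. Put $\Gamma:=B\Z^m$ and $|v|:=\|B^{-1}v\|_\infty$. Then $|A_j|\le1$ by Cramer's rule, and each $v\in\Lambda$ lies in $Z_{|v|}$. For a subspace $U$ of $\R^m$, put $\Lambda_U:=(\Lambda\cap U)+\Gamma$.

We first show that averaging is much more efficient along a subspace in which $\Lambda$ is dense.

\begin{lemma}\label{dense}
Let $U\ne0$ have a basis $f_1,\ldots,f_h\in\Gamma$ with $|f_i|\le M$. Let $N$ be an integer, large in terms of $m$, and suppose that every point of $U$ is within distance $N^{-2}$ of $\Lambda\cap U$. Then every $v\in\Lambda_U$ with $|v|\le m+1$ satisfies
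\[
\langle z^v-1\rangle_r\le CM,\qquad r:=CM\,(1+\log\Delta/\log N).
\]
\end{lemma}
\begin{proof}
Let $\nu:U\to\Lambda\cap U$ be the nearest point map, with ties broken lexicographically. It commutes with translations by $\Lambda\cap U$. Let $Y:=\sum_it_if_i$, with $t$ uniform on $[0,1)^h$, and put $G:=\E\,z^{\nu(Y)}$.

Write $v=v_0+\gamma_0$ with $v_0\in\Lambda\cap U$ and $\gamma_0\in\Gamma$. Let $Y_1$ be the reduction of $Y+v_0$ modulo $\sum_i\Z f_i$ to the parallelepiped $\sum_i[0,1)f_i$. Then $Y_1$ has the law of $Y$, and $\nu(Y)+v=\nu(Y_1)+\gamma$ with $\gamma\in\Gamma$ and $|\gamma|\le CM$. So $G(z^v-1)=\E[z^{\nu(Y_1)}(z^\gamma-1)]$, and the second part of Lemma \ref{crude} gives
\begin{equation}\label{G1}
\langle G\,(z^v-1)\rangle_{CM}\le CM.
\end{equation}

Next we construct an approximate inverse of $G$. Take $p=d=N$ in Lemma \ref{interp}, and let $E:=\sum_kE_k$. This real polynomial equals $1$ at the zeros of $\phi:=[N]/N$. So $1-E=\phi W_0$ for a polynomial $W_0$. By (\ref{eps2}) and the inequality $\phi(\zeta)\ge\min(1,\zeta)^N$, for all $\zeta>0$ we have
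\[
|E(\zeta)|\le(\zeta^{3N}+\zeta^{-3N})/N,\qquad|W_0(\zeta)|\le2\,(\zeta^{3N}+\zeta^{-3N}).
\]
Let $v_i:=\nu(f_i/N)$, so that $|v_i|\le2M/N$. As $\Sigma=\cP$ in one variable, we obtain $\|E(z^{v_i})\|_{6M}\le2/N$ and $\|W_0(z^{v_i})\|_{6M}\le4$. Put
\[
W:=\prod_iW_0(z^{v_i}),\qquad\widetilde G:=\prod_i\phi(z^{v_i})=\E\,z^{\widetilde Y},\qquad\widetilde Y:=\sum_i\lfloor Nt_i\rfloor v_i.
\]
Then $\|W\|_{CM}\le C$. Since $\widetilde GW=\prod_i(1-E(z^{v_i}))$, also $\|1-\widetilde GW\|_{CM}\le C/N$.

The density hypothesis gives $|\widetilde Y-\nu(Y)|\le CM/N$. Moreover $\|z^w-1\|_{N|w|}\le2/N$ for each $w\in\Lambda$, because $|\zeta-1|\le(\zeta^N+\zeta^{-N})/N$ for $\zeta>0$. Hence $\|G-\widetilde G\|_{CM}\le2/N$, and
\begin{equation}\label{G2}
\|1-GW\|_{CM}\le C/N\le N^{-1/2}\le1/2.
\end{equation}
Apply (\ref{neumann}) with $f=z^v-1$, $V=GW$ and $k=\lceil2\log\Delta/\log N\rceil$. By (\ref{G2}) and Lemma \ref{crude}, the first term has size at most $N^{-k/2}(\Delta+m+1)\le C$. By (\ref{G1}) and (\ref{G2}), the remaining sum has size at most $CM$. Both bounds hold with index $C(k+1)M$. \qed
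\end{proof}

We now find a suitable subspace. Put $\ell:=\frac16\log^{(m)}\Delta$, which we may assume to be large, and define
\[
M_0:=1,\qquad M_{i+1}:=\exp(3\ell M_i),\qquad N_i:=\lceil\exp(\ell M_i)\rceil.
\]

\begin{lemma}\label{flag}
There are $i\in\{0,\ldots,m\}$ and a subspace $U$ of dimension $m-i$ with $[\Lambda:\Lambda_U]\le M_i$, such that either $i=m$ or $U$ satisfies the hypotheses of Lemma \ref{dense} with $M=M_i$ and $N=N_i$.
\end{lemma}
\begin{proof}
Start with $U_0:=\R^m$, spanned by the columns of $B$. Suppose that $U_i\ne0$ has a basis $f_1,\ldots,f_h\in\Gamma$ of norm at most $M_i$, and that $[\Lambda:\Lambda_{U_i}]\le M_i$. If the density hypothesis holds with $N_i$, we stop.

Otherwise we use the transference theorem: in a Euclidean space of dimension $h$, the covering radius of a lattice times the minimum of its dual is at most $h/2$ \cite{banaszczyk}. It gives a nonzero linear form $\varphi$ on $U_i$, integral on $\Lambda\cap U_i$, with $|\varphi(v)|\le CN_i^2|v|$. Say $\varphi(f_1)\ne0$, and let $U_{i+1}:=\ker\varphi$.

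The vectors $\varphi(f_1)f_l-\varphi(f_l)f_1\in\Gamma$, $l\ge2$, form a basis of $U_{i+1}$, and their norms are at most $CN_i^2M_i^2$. Also
\[
[\Lambda_{U_i}:\Lambda_{U_{i+1}}]\le[\Lambda\cap U_i:(\Lambda\cap U_{i+1})+\Z f_1]\le|\varphi(f_1)|\le CN_i^2M_i.
\]
Since $CN_i^2M_i^2\le M_{i+1}$ for large $\ell$, the construction continues. It ends after at most $m$ steps. \qed
\end{proof}

Let $L_i:=\log^{(m-i)}\Delta$, so that $L_0=6\ell$ and $L_{i+1}=\e^{L_i}$. Then $M_1=\sqrt{L_1}$. By induction $M_i\le\sqrt{L_i}$ for $1\le i\le m-1$, because $L_0\le\sqrt{L_1}\le\sqrt{L_i}$. Hence $M_i\le\sqrt{\log\Delta}$ for $i<m$, and $\log M_m\le3\ell\sqrt{\log\Delta}$. As $\ell\le\log\log\Delta$, both bounds are at most $\log\Delta/\ell$ for large $\Delta$.

Take $U$ from Lemma \ref{flag}. Apply Lemma \ref{dense} if $U\ne0$, and the second part of Lemma \ref{crude} if $U=0$. In both cases there is an integer $r\le C\log\Delta/\ell$ such that
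\begin{equation}\label{sub}
\langle z^v-1\rangle_r\le CM_m\qquad\mbox{for all $v\in\Lambda_U$ with $|v|\le m+1$.}
\end{equation}

Let $u\in\Lambda$ with $|u|\le m$. As in Gomory's group relaxation \cite{gomory}, we walk in the finite group $\Lambda/\Lambda_U$. There are $q<M_m$ columns, not necessarily distinct, with $u-A_{j_1}-\cdots-A_{j_q}\in\Lambda_U$. Let $p_l\in B[0,1)^m$ be congruent to $A_{j_1}+\cdots+A_{j_l}$ modulo $\Gamma$. Telescope $z^u-1$ along
\[
0=p_0,\quad p_0+A_{j_1},\quad p_1,\quad p_1+A_{j_2},\quad\ldots,\quad p_q,\quad u.
\]
Every step starts in $Z_2$, and it is either a column or a vector covered by (\ref{sub}). Therefore
\begin{equation}\label{last}
\langle z^u-1\rangle_{r+2}\le CM_m^2.
\end{equation}

Finally, let $t$ be an integer with $t\ge3(r+2)+3\log_2(CM_m^2)+26$. We can take $t=O(\log\Delta/\ell)$. If $b\in\Lambda$ has depth at least $t$, then by Carath\'eodory's theorem $b=tA\one+Ax$, where $x\ge0$ has at most $m$ nonzero entries. So $u:=A\{x\}\in\Lambda$ has $|u|\le m$. By (\ref{last}) and Proposition \ref{key}, $b=u+tA\one+A\lfloor x\rfloor\in S_\Sigma(A)$. \qed

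\subsection{Proof of Theorem \ref{th2}}

Only the lower bounds remain. For $m=1$, take $A=(2,3)$ and $b=1$. This $b$ has depth $1/5$, and it is not in $S_\cP(A)$ by Proposition \ref{support}.

Let $m\ge2$, let $N_1,\ldots,N_m\ge2$ be integers, and put $P_i:=N_1\cdots N_i$. For $\eta\in\{0,1\}$, consider the matrix with the $m+1$ columns
\[
A_1=N_1e_1,\qquad A_i=\eta A_1+e_{i-1}+N_ie_i\quad(2\le i\le m),\qquad A_{m+1}=A_1+e_m.
\]
Then $\Lambda$ contains $e_m,e_{m-1},\ldots,e_1$ in turn, so $\Lambda=\Z^m$. The first $m$ columns have determinant $P_m$. By induction on $i$, the coordinates of $e_i$ in the basis $A_1,A_2-\eta A_1,\ldots,A_m-\eta A_1$ have absolute sum at most $1$. So the coordinates of $A_{m+1}$ in the basis $A_1,\ldots,A_m$ are at most $2$ in absolute value, and $\Delta(A)\le2P_m$.

Let $\omega_i:=\exp(2\pi\ii(-1)^{i-1}/P_i)$ and $\omega:=(\omega_1,\ldots,\omega_m)$. Then $\omega^{A_j}=1$ for $j\le m$, and $\omega^{A_{m+1}}=\omega_m$. Given an integer $t\ge1$, choose $0\le l<N_1$ so that
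\[
b:=tA\one+le_1
\]
satisfies ${\rm Re}\,\omega^b\le0$. This is possible because $\omega^b$ has mean zero over these $l$. The point $b$ has depth at least $t$.

Suppose that $b\in S_\cP(A)$, and let $Q:=Q_{m+1}$. By Proposition \ref{support}, $Q$ is a polynomial of degree at most $b_i$ in $z_i$. Evaluating (\ref{cert}) at $\omega$ gives
\begin{equation}\label{big}
|Q(\omega)|\ge1/|\omega_m-1|\ge P_m/(2\pi).
\end{equation}
We bound $|Q(\omega)|$ from above, using the real points at which all the $z^{A_j}-1$ have the same sign.

\medskip
\emph{Part (ii).} Take $\eta=0$, all $N_i=2$ and $m=\lfloor\log_2\Delta\rfloor-1$. Then $\Delta(A)\le\Delta$ and $b_i\le6t$. On the box $[0,\frac12]\times[0,1]^{m-1}$, (\ref{cert}) gives $0\le Q\le1/(1-z_1^2z_m)\le4/3$.

By Bernstein's inequality \cite{be}, a complex polynomial of degree at most $d$ that is bounded by $1$ on $[-1,1]$ is bounded by $(|x|+|x^2-1|^{1/2})^d$ at any complex $x$. Apply this to one variable at a time, with $x=4\omega_1-1=-5$ and then $x=2\omega_i-1=1+O(2^{-i})$. We obtain
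\[
|Q(\omega)|\le\frac43\cdot10^{6t}\prod_{i\ge2}(1+C2^{-i/2})^{6t}\le\e^{Ct}.
\]
With (\ref{big}) this forces $t\ge cm$ for large $m$. For every smaller $t\ge1$ the point $b$ is not in $S_\cP(A)$, so $g_\cP(A)\ge c\log\Delta$.

\medskip
\emph{Part (i).} Here constants may depend on $m$. Take $\eta=1$. Let $P_m$ be the largest power of $2$ with $2P_m\le\Delta$. For $i=m,\ldots,2$, let $P_{i-1}$ be the least power of $2$ that is at least $\log P_i$. For large $\Delta$ this defines integers $N_i\ge2$, with $N_1=P_1\ge16$ and $\log N_1\le C\log^{(m)}\Delta$. Also $b_i\le CtN_i$ for all $i$.

Fix real $\lambda_2,\ldots,\lambda_m$, and put $\tau:=1+\sum_{i\ge2}N_i|\lambda_i|$. The entries of the first row of $A$ are at least $N_1$, and those of row $i\ge2$ are at most $N_i$. So if $|\lambda_1|\ge\rho:=\tau/N_1$, then all the $A_j'\lambda$ have the sign of $\lambda_1$ and modulus at least $1$. For such $\lambda_1$, (\ref{cert}) gives
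\[
0\le Q(\e^\lambda)\le2\,\e^{|b'\lambda|}\le2\exp(CtN_1|\lambda_1|).
\]
Apply (\ref{growth1}) in the first variable, with $\theta=2\pi/N_1$. With $\kappa:=Ct\log N_1$, it yields
\[
|Q(\omega_1,\e^{\lambda_2},\ldots,\e^{\lambda_m})|\le\e^{\kappa\tau}=\e^\kappa\prod_{i\ge2}\e^{\kappa N_i|\lambda_i|}
\]
for all real $\lambda_2,\ldots,\lambda_m$.

Now apply (\ref{growth1}) with $\rho=0$ to the variables $i=2,\ldots,m$ in turn. The $i$-th application replaces the factor $\e^{\kappa N_i|\lambda_i|}$ by
\[
2\exp\Big(C\kappa N_i\,\frac{\log P_i}{P_i}\Big)=2\exp\Big(C\kappa\,\frac{\log P_i}{P_{i-1}}\Big)\le2\,\e^{C\kappa}.
\]
Hence $\log|Q(\omega)|\le Ct\log^{(m)}\Delta$. Since $P_m>\Delta/4$, (\ref{big}) forces $t\ge c\log\Delta/\log^{(m)}\Delta$. For every smaller $t\ge1$ the point $b$ is not in $S_\cP(A)$, which proves the lower bound. \qed

\end{document}
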